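# Good sequential probability forecasting is not always possible with a Santha–Vazirani coin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk and Shafer showed that a forecaster with a perfect random number generator can keep any given betting strategy from becoming infinitely rich. We show that this fails for a coin whose probability of heads, given the earlier tosses, is known only to lie in an interval of positive length, however short. It fails even if the tosses are secret, the outcomes are fixed in advance, and each forecast may use any finite number of tosses. With one toss per round and outcomes fixed in advance, the best bound on the bettor's log-capital that can always be guaranteed almost surely is of exact order $\log^* n$. For an imperfectly known die whose faces all have probability bounded away from zero, boundedness can always be guaranteed if and only if some nonzero gamble on the die is known to be exactly fair.

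## 1 Introduction

Vovk and Shafer (2007) proved that a forecaster who knows nothing about a binary sequence can give probabilities for it that withstand any given test. The test is a betting strategy for a sceptic, and the forecaster passes if the sceptic's capital stays bounded. The forecaster must randomize, but only between two forecasts, which may be as close as he likes. All he needs is a good random number generator. In this article we ask how good it has to be.

One might expect a nearly fair coin to suffice. In Section 2 we give the forecaster a coin whose probability of heads may depend on the earlier tosses but always lies in a known interval, say $[0.49,0.51]$. This is the source of Santha and Vazirani (1986). We also allow dice, provided the probabilities of their faces are bounded away from zero. Everything else favours the forecaster: he knows the sceptic's strategy, nobody sees his tosses, and the outcomes are fixed before play begins.

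Our main result, proven in Section 3, is that one simple strategy for the sceptic defeats every such forecaster who makes finitely many tosses per forecast. For a suitable sequence of outcomes and a suitable behaviour of the coin, the sceptic almost surely becomes infinitely rich. If there is one toss per round, his log-capital is at least of order $\log^* n$, the iterated logarithm.

In Section 4 we show that this order is exact, and we find the exact order for every larger budget of tosses. Over a finite horizon, the best bound on the probability that the sceptic multiplies his capital by $t$ changes from order $1/t$ to order $t^{-\kappa}$, with an explicit $\kappa<1$. We also characterize the dice for which Vovk and Shafer's theorem survives. These positive results assume that the outcomes are fixed in advance. In Appendix A we show that their theorem on calibration also fails for the coin, already for four selection rules.

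Randomized forecasting goes back to Foster and Vohra (1998). It was extended by Sandroni et al. (2003), Sandroni (2003), Kakade and Foster (2004), and Vovk (2007), all of whom assume perfect randomization. The closest negative result we know is due to V'yugin (2008), who showed that Vovk and Shafer's theorem fails when the forecasts among which one randomizes are kept a fixed distance apart. We place no restriction on the forecasts.

Santha and Vazirani showed that no function of their coin's tosses is guaranteed to be a fairer bit than a single toss. Beigi et al. (2017) showed that dice of our kind yield almost fair bits exactly when they admit a fair gamble. Such results do not settle our question, because some tasks need no fair bits. In cryptography, separate arguments were needed to show that certain tasks do (Dodis et al. 2004, Bosley and Dodis 2007). In our problem, the condensers of Doron et al. (2023) and Goodman et al. (2024) let the forecaster prepare an arbitrarily large secret stock of bits whose entropy falls short by only a constant, up to a small error. This already gives finite-horizon guarantees that do not depend on the horizon, and our contribution there is the exact order. To win in the long run, the sceptic must profit from each new stock without knowing its size and without losing more in the meantime. Our main argument shows that he can.

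## 2 Forecasting with an unreliable device

### 2.1 Devices

Let $A$ be a finite set of at least two *faces*. A *device* is a nonempty compact convex set $\mathcal Q$ of probability distributions on $A$, each giving positive probability to every face. A *law* of the device is a probability measure $\mu$ for the *rolls* $\omega_1\omega_2\ldots\in A^\infty$ under which every conditional distribution of the next roll, given the earlier ones, belongs to $\mathcal Q$.

We identify a word $s$ over $A$ with the event that the rolls begin with $s$. The *upper probability* of an event $E$ is $\overline{\mathbb P}(E):=\sup_\mu\mu(E)$, the supremum being over laws. Similarly, $\overline{\mathbb P}(E\mid s):=\sup_\mu\mu(E\mid s)$. The conditional distributions after different words can be chosen independently of one another. So if $E$ depends on finitely many rolls, the supremum is attained and

$$\overline{\mathbb P}(E\mid s)=\max_{q\in\mathcal Q}\sum_{a\in A}q(a)\,\overline{\mathbb P}(E\mid sa).\tag{1}$$

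A *fair gamble* is a nonzero function $\psi:A\to\mathbb R$ with expectation zero under every $q\in\mathcal Q$. We call a device *loose* if it has no fair gamble. Equivalently, $\mathcal Q$ spans $\mathbb R^A$, and so has an interior point relative to the simplex of all distributions.

Put $\bar q(a):=\max_{q\in\mathcal Q}q(a)$. These numbers lie in $(0,1)$ and their sum is at least 1. Hence there is a unique $\kappa\in(0,1]$, the *exponent* of the device, with

$$\sum_{a\in A}\bar q(a)^{1/\kappa}=1.\tag{2}$$

The *coin* $[\alpha,\beta]$, where $0<\alpha<\beta<1$, is the device on $\{0,1\}$ defined by $\alpha\le q(1)\le\beta$. Every such coin is loose, and its exponent is less than 1. When $\alpha=1-\beta$, we have $\kappa=\log_2(1/\beta)$.

### 2.2 The game

A *budget* is a nondecreasing integer-valued function $m$ with $m(n)\ge n$. A *method* with budget $m$ specifies each forecast $p_n\in[0,1]$ as a function of $\omega_1\ldots\omega_{m(n)}$ and $x_1\ldots x_{n-1}$. By König's lemma, any procedure that always gives its forecast after finitely many rolls is a method with some budget.

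A *strategy* for Sceptic specifies his move $M_n$ as a function of $p_1x_1\ldots p_{n-1}x_{n-1}p_n$. It is *legal* if his capital in the following game can never be negative.

**FORECASTING WITH A DEVICE**
**Players:** Sceptic, Forecaster, Reality, Random Number Generator
**Protocol:**

> Sceptic announces a legal strategy.
> Forecaster announces a method.
> Reality privately chooses a *path* $x_1x_2\ldots\in\{0,1\}^\infty$.
> Random Number Generator privately chooses a law and draws the rolls from it.
> $\mathcal K_0:=1$.
> FOR $n=1,2,\ldots$:
> &emsp;Forecaster sees $\omega_1\ldots\omega_{m(n)}$ and announces $p_n$.
> &emsp;Sceptic announces $M_n\in\mathbb R$.
> &emsp;Reality reveals $x_n$.
> &emsp;$\mathcal K_n:=\mathcal K_{n-1}+M_n(x_n-p_n)$.

**Winner:** Forecaster wins if $\mathcal K_n$ is almost surely bounded.

Forecaster's guarantees must hold for every pair of a path and a law. As in Appendices A and B of Vovk and Shafer (2007), Reality cannot react to the forecasts.

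To measure growth, put $G(n):=2^{m(n)}$ and let $m^*(n)$ be the least $i\ge0$ for which the iterate $G^i(1)$ is at least $n$. Then $m^*(n)\to\infty$. For one roll per round, $m^*(n)=\log^*n$.

### 2.3 What perfect randomization achieves

We will need the one-round step behind Vovk and Shafer's Theorems 3–5. We include a proof for completeness.

**Lemma 1** *Suppose $S:[0,1]\to\mathbb R$ and $K\ge0$ satisfy $K+S(p)(x-p)\ge0$ for all $p\in[0,1]$ and $x\in\{0,1\}$. For every $\delta>0$ there is a distribution for $p$, on at most two points, under which $S(p)(x-p)$ has expectation at most $\delta$ for both values of $x$.*

**Proof** If $S(0)\le0$, take $p=0$. If $S(1)\ge0$, take $p=1$. Otherwise, a uniform grid of step $h<1$ has neighbours $p'<p''$ with $u:=S(p')>0$ and $v:=-S(p'')\ge0$. Give them probabilities $v/(u+v)$ and $u/(u+v)$. For either $x$, the expectation is $huv/(u+v)\le h\min(u,v)$. Since $up'\le K$ and $v(1-p'')\le K$, this is at most $2Kh/(1-h)$, which is at most $\delta$ for small $h$. ∎

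## 3 How Sceptic gets rich

### 3.1 Sceptic's tickets

The *call* on round $n$ is $c_n:=1$ if $p_n<1/2$ and $c_n:=0$ otherwise. The round is an *upset* if $x_n=c_n$. Sceptic *stakes* $b\ge0$ by playing $M_n:=2b(2c_n-1)$. He then gains at least $b$ if there is an upset, and loses at most $b$ if there is not.

The usual diagonal argument against deterministic forecasts (see Oakes 1985 and its discussion) gives the following observation. Fix a method and the outcomes so far. For $y\in\{0,1\}^\ell$, let $U_y$ be the set of roll sequences for which the next $\ell$ rounds are all upsets when their outcomes are $y$. For each roll sequence exactly one $y$ has this property, and so

$$\text{the events }U_y,\ y\in\{0,1\}^\ell,\text{ partition }A^\infty.\tag{3}$$

Here is Sceptic's strategy. It does not depend on the device, the method, or the budget.

> **The ticket strategy.** Read the outcomes as consecutive blocks $1^\ell0y$, with $\ell\ge0$ and $y\in\{0,1\}^\ell$. Do not bet during $1^\ell0$. On the first round of $y$, stake $2^{-\ell}K$, where $K$ is the current capital. Double the stake after each upset. Stop betting at the first round that is not an upset, or at the end of the block.

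We say that the block's ticket *wins* if all the rounds of $y$ are upsets. Throughout the block the capital is at least $(1-2^{-\ell})K$, so the strategy is legal. If the ticket wins, the block ends with capital at least $2(1-2^{-\ell})K$.

Reality will arrange for a batch of tickets, of total relative cost $O(\eta)$, to contain a winner with probability at least $\eta$ under a reference law, whatever rolls Forecaster has already seen. Random Number Generator will then raise this probability to $\eta^\theta$, where $\theta<1$. For small $\eta$, the batch is profitable.

### 3.2 Random Number Generator's strength

Inductive inequalities like the next one are standard for these sources; compare Beigi et al. (2017, Section 2.2). For a distribution $\nu$ on $A$, we also write $\nu$ for the product measure on $A^\infty$.

**Lemma 2** *For every loose device there are $\theta\in(0,1)$ and a strictly positive distribution $\nu$ on $A$ such that*

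$$\overline{\mathbb P}(E\mid s)\ge\nu(E\mid s)^\theta$$

*for every word $s$ and every event $E$ depending on finitely many rolls. For a coin, we can take $\theta=\kappa$.*

**Proof** By (1) and backward induction, it suffices to show that every $f:A\to[0,\infty)$ satisfies

$$\Bigl(\sum_a\nu(a)f(a)^{1/\theta}\Bigr)^\theta\le\max_{q\in\mathcal Q}\sum_aq(a)f(a).\tag{4}$$

Let $\nu$ be an interior point of $\mathcal Q$. Choose $\theta<1$ so that $\theta\nu+(1-\theta)\delta_a\in\mathcal Q$ for every point mass $\delta_a$. Write $\nu f$ for the mean of $f$. The left side of (4) is at most

$$(\nu f)^\theta(\max f)^{1-\theta}\le\theta\,\nu f+(1-\theta)\max f,$$

which is at most the right side.

For the coin $[\alpha,\beta]$, take instead $\theta:=\kappa$, $\nu(1):=\beta^{1/\kappa}$, and $\nu(0):=(1-\alpha)^{1/\kappa}$. Suppose $f(1)=1$ and $f(0)=v\in[0,1]$. The left side of (4) is convex in $v$, and it equals $\beta$ at $v=0$ and 1 at $v=1$. So it is at most $\beta+(1-\beta)v$, which is the right side. The case $f(0)=1\ge f(1)$ is the same with $1-\alpha$ in place of $\beta$. Homogeneity gives the remaining cases. ∎

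### 3.3 Reality's strength

Reality does not know Forecaster's earlier rolls. She needs one continuation of the path that works for all of them.

**Lemma 3** *Fix a method with budget $m$, outcomes $x_1\ldots x_n$ ending with a complete block, a strictly positive distribution $\nu$ on $A$, and $\eta=2^{-j}$ with $j$ a positive integer. Let $r$ be a positive integer with $|A|^{m(n)}\le2^r$, and put*

$$\ell:=2r+j,\qquad T:=9\cdot4^r.$$

*Then the outcomes can be continued by $T$ blocks $1^\ell0y_1,\ldots,1^\ell0y_T$ so that the event $W$ that at least one of their tickets wins satisfies*

$$\nu(W\mid s)\ge\eta\qquad\text{for every }s\in A^{m(n)}.$$

**Proof** We choose the blocks one at a time. At any step, let $g_s$ be the $\nu(\cdot\mid s)$-probability that one of the tickets chosen so far wins. Call $s$ *open* if $g_s<\eta$. Let $\Delta_s(y)\ge0$ be the increase in $g_s$ if the next block is $1^\ell0y$. By (3), every open $s$ satisfies

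$$\sum_y\Delta_s(y)=1-g_s\ge\tfrac12.\tag{5}$$

Put $\tau:=\eta/r$ and

$$\Psi:=\sum_{s\text{ open}}e^{-g_s/\tau}.$$

(This is a pessimistic estimator in the sense of Raghavan 1988.) Initially $\Psi\le2^r$, and no choice of block increases $\Psi$. There are two kinds of step.

*First kind.* If $\Delta_s(y)\ge\tau$ for some open $s$ and some $y$, choose that $y$ and charge the step to $s$. After $r$ charges, $s$ is no longer open. So there are at most $r2^r\le4^r$ steps of this kind.

*Second kind.* Otherwise $\Delta_s(y)<\tau$ for all open $s$ and all $y$. We use (5), the inequality $e^{-z}\le1-z/2$ for $z\in[0,1]$, and the identity $2^{-\ell}=\eta4^{-r}$. For each open $s$ they give

$$2^{-\ell}\sum_ye^{-\Delta_s(y)/\tau}\le1-\frac{2^{-\ell}}{4\tau}=1-\frac r{4\cdot4^r}.$$

By averaging, some $y$ multiplies $\Psi$ by at most this factor. Choose such a $y$.

At least $8\cdot4^r$ of the $T$ steps are of the second kind. At the end, therefore, $\Psi\le2^re^{-2r}<e^{-r}$. An open $s$ would contribute more than $e^{-r}$ to $\Psi$, so none remains. ∎

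### 3.4 Forecaster's defeat

**Theorem 1** *For every loose device there is a constant $\gamma>0$ with the following property. For every budget $m$ and every method with budget $m$, there are a path and a law under which the capital of the ticket strategy almost surely satisfies*

$$\liminf_{n\to\infty}\frac{\ln\mathcal K_n}{m^*(n)}\ge\gamma.$$

*In particular, $\mathcal K_n\to\infty$ almost surely.*

**Proof** Take $\theta$ and $\nu$ from Lemma 2. Since $\theta<1$, we can fix $\eta=2^{-j}$, $j\ge1$, so small that

$$2\gamma:=\eta^\theta\ln2-18\eta>0.$$

We build the path in stages, starting with $n_0:=1$ and the block $x_1:=0$. Suppose it is defined through round $n_{k-1}$. Stage $k$ consists of the blocks given by Lemma 3 with $n=n_{k-1}$ and $r=|A|\,m(n_{k-1})$. It ends on round

$$n_k=n_{k-1}+9\cdot4^r(4r+2j+1).\tag{6}$$

Let $W_k$ be the event that a ticket of stage $k$ wins. It depends only on the first $m(n_k)$ rolls.

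Now define the law $\mu$, arbitrarily for the first $m(1)$ rolls. After each $s\in A^{m(n_{k-1})}$, choose the conditional distributions of the rolls up to number $m(n_k)$ so as to maximize the probability of $W_k$. Lemmas 2 and 3 give $\mu(W_k\mid s)\ge\eta^\theta$ for every such $s$. By the strong law for bounded martingale differences, almost surely

$$\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\mathbf 1_{W_i}\ge\eta^\theta.$$

The factors $1-2^{-\ell}$ belonging to the $T$ blocks of one stage have product at least $\exp(-2T2^{-\ell})=e^{-18\eta}$. A winning ticket contributes a further factor of 2. Thus, for $n_k\le n<n_{k+1}$,

$$\ln\mathcal K_n\ge(\ln2)\sum_{i=1}^k\mathbf 1_{W_i}-18\eta(k+1).\tag{7}$$

Almost surely, the right side is at least $(2\gamma-o(1))k$.

It remains to count the stages. By (6) and $m(n)\ge n$, for all large $k$ we have

$$n_{k+1}\le2^{O(m(n_k))}\le2^{G(n_k)}\le G(G(n_k)).$$

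Hence $m^*(n)\le2k+O(1)$ for $n<n_{k+1}$, and the theorem follows. ∎

## 4 What Forecaster can still achieve

### 4.1 A finite horizon

Forecaster will use his rolls to select a deterministic forecasting rule from a table. We will fill the table at random, so we need to know how far the device can be steered towards a random set. Alon and Rabin (1989) and Boppana and Narayanan (1996) studied this question for symmetric coins and sets of density one half. We need a sharp bound for sparse sets.

Put $\pi(a):=\bar q(a)^{1/\kappa}$. By (2) this is a probability distribution, and $\overline{\mathbb P}(w)=\pi(w)^\kappa$ for every word $w$. Let $R:=1/\min_a\pi(a)\ge2$. For $0<u\le1$, let $L(u)$ consist of the words $w$ with $\pi(w)\le u$ that have no proper prefix with this property. Every roll sequence begins with exactly one word of $L(u)$. These words have length $O(1+\ln(1/u))$ and satisfy

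$$u/R<\pi(w)\le u.\tag{8}$$

**Lemma 4** *For every device there is a constant $C_0$ such that the following holds for all $u\in(0,1]$ and $\epsilon>0$. Mark the words of $L(u)$ independently, each with probability at most $\epsilon$, and let $B$ be the event that the rolls begin with a marked word. Then, averaging over the marks,*

$$\mathbf E\,\overline{\mathbb P}(B)\le C_0\epsilon^\kappa.$$

**Proof** Choose $C_0\ge R$ so large that

$$R^\kappa\sum_{j\ge1}\min\bigl\{1,\;C_0(R^j/j!)^\kappa\bigr\}\le C_0.\tag{9}$$

This is possible because the sum is $o(C_0)$ as $C_0\to\infty$, by dominated convergence.

The claim is trivial if $\epsilon>1/2$. It also holds if $u>\epsilon$, for then (8) gives

$$\mathbf E\,\overline{\mathbb P}(B)\le\epsilon\,(R/u)\,u^\kappa\le R\epsilon^\kappa.$$

These two cases cover all $u>1/2$. We prove the claim for $u>2^{-i}$ by induction on $i$, and we may assume $u\le\epsilon\le1/2$.

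Put $u':=u/\epsilon\in[2u,1]$. Each $w\in L(u)$ extends exactly one $v\in L(u')$, and (8) gives

$$\epsilon/R<\pi(w)/\pi(v)<R\epsilon.$$

So $v$ has at most $R/\epsilon$ extensions $w$ in $L(u)$, and each satisfies $\overline{\mathbb P}(w\mid v)\le(R\epsilon)^\kappa$. Let $Z_v$ be the number of marked extensions. The $Z_v$ are independent, and a union bound shows that $Z_v\ge j$ with probability at most $R^j/j!$.

Let $B_j$ be the event that the rolls begin with a $v$ for which $Z_v\ge j$. For every law $\mu$,

$$\mu(B)\le(R\epsilon)^\kappa\sum_v\mu(v)Z_v\le(R\epsilon)^\kappa\sum_{j\ge1}\overline{\mathbb P}(B_j).$$

The induction hypothesis for $u'$ gives $\mathbf E\,\overline{\mathbb P}(B_j)\le\min\{1,C_0(R^j/j!)^\kappa\}$. Take the supremum over $\mu$, average over the marks, and apply (9). ∎

We also use the following concentration inequality of Ledoux, which builds on Talagrand's work (Boucheron et al. 2013, Theorem 6.10). Suppose $\xi$ has independent coordinates in $[0,1]$, and $f$ is convex and $\lambda$-Lipschitz for the Euclidean norm. Then, for $z>0$,

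$$\Pr\{f(\xi)>\mathbf Ef(\xi)+z\}\le e^{-z^2/(2\lambda^2)}.\tag{10}$$

**Theorem 2** *(a) For every device there is a constant $C\ge1$ with the following property. For every legal strategy and every horizon $N\ge2$, Forecaster can make at most $C\ln N$ rolls, all before the first round, and forecast so that*

$$\overline{\mathbb P}\Bigl\{\max_{n\le N}\mathcal K_n\ge t\Bigr\}\le Ct^{-\kappa}$$

*for every path and every $t\in[1,N]$.*

*(b) There is a legal strategy such that, for every coin, every method, and every $t=2^\ell$ with $\ell$ a positive integer, some path gives $\overline{\mathbb P}\{\mathcal K_\ell\ge t\}\ge t^{-\kappa}$.*

The restriction $t\le N$ is harmless, since Forecaster can plan for a longer horizon than he needs.

**Proof** (a) Imagine first that Forecaster has independent uniform random variables $V_1,\ldots,V_N$. He uses $V_n$ to sample from the distribution of Lemma 1, applied to Sceptic's move as a function of $p_n$, with $\delta=2^{-n}$. On every path, $\mathcal K_n+2^{-n}$ is then a nonnegative supermartingale starting at 2. So the capital reaches $t$ with probability at most $2/t$. Each value of $(V_1,\ldots,V_N)$ defines a deterministic forecasting rule.

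We now sample a table of such rules, following the idea of Newman (1991). Put $u:=N^{-6/\kappa}$, and attach an independently sampled rule to each word of $L(u)$. The real Forecaster rolls until he has a word of $L(u)$ and then follows its rule. This takes $O(\ln N)$ rolls.

Fix $x\in\{0,1\}^N$ and $t\in\{1,\ldots,N\}$. Let $\xi_w$ be the indicator that the rule attached to $w$ lets the capital reach $t$ on $x$. The upper probability we must bound is

$$f(\xi):=\sup_\mu\sum_{w\in L(u)}\mu(w)\xi_w.$$

Lemma 4 gives $\mathbf Ef(\xi)\le C_0(2/t)^\kappa$. The function $f$ is convex. It is $N^{-3}$-Lipschitz, because $\sum_w\mu(w)^2\le u^\kappa=N^{-6}$ for every law. Apply (10) with $z=1/N\le t^{-\kappa}$. We find that

$$f(\xi)\le(2C_0+1)t^{-\kappa}$$

except with probability at most $e^{-N^4/2}$. There are $N2^N$ pairs $(x,t)$, and $N2^Ne^{-N^4/2}<1$. So one table works for all the pairs. Rounding a real $t$ down to an integer costs at most a factor of 2.

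(b) Let Sceptic stake $2^{n-1}$ on round $n$ if all earlier rounds were upsets, and nothing otherwise. Take $\nu$ from the last assertion of Lemma 2. By (3), some $y\in\{0,1\}^\ell$ has $\nu(U_y)\ge2^{-\ell}$, and so $\overline{\mathbb P}(U_y)\ge t^{-\kappa}$. On a path beginning with $y$, the event $U_y$ implies $\mathcal K_\ell\ge t$. ∎

### 4.2 The exact rate

By renewing his table at widely spaced times, Forecaster can match Theorem 1.

**Theorem 3** *For every device there is a constant $\Gamma$ with the following property. For every legal strategy and every budget $m$, there is a method with budget $m$ such that, for every path and every law, almost surely*

$$\limsup_{n\to\infty}\frac{\ln\mathcal K_n}{m^*(n)}\le\Gamma.$$

**Proof** Take $C$ from Theorem 2. Choose a positive integer $N_0$ such that $\lfloor e^{z/(2C)}\rfloor\ge2Cz$ for all $z\ge N_0$, and put

$$N_{k+1}:=\bigl\lfloor e^{m(N_k)/(2C)}\bigr\rfloor.$$

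Then

$$m(N_{k+1})\ge N_{k+1}\ge2C\,m(N_k),\qquad N_{k+2}\ge\bigl\lfloor e^{m(N_k)}\bigr\rfloor\ge G(N_k).\tag{11}$$

Forecaster says $1/2$ through round $N_1$. For $k\ge1$, stage $k$ consists of rounds $N_k+1,\ldots,N_{k+1}$, and it is allotted the rolls numbered $m(N_{k-1})+1,\ldots,m(N_k)$. These rolls are within the budget. By (11), there are at least $m(N_k)/2\ge C\ln N_{k+1}$ of them.

If $\mathcal K_{N_k}>0$, Forecaster plays stage $k$ by Theorem 2(a) with horizon $N_{k+1}$, applied to the continuation of Sceptic's strategy divided by $\mathcal K_{N_k}$. In this case put

$$Y_k:=\max_{N_k\le n\le N_{k+1}}\mathcal K_n/\mathcal K_{N_k}.$$

If $\mathcal K_{N_k}=0$, he says $1/2$, which keeps the capital at zero, and we put $Y_k:=1$.

Fix a path and a law. The first $m(N_{k-1})$ rolls determine the play before stage $k$. Given those rolls, the later ones again follow a law of the device. So the conditional probability that $Y_k\ge t$ is at most $Ct^{-\kappa}$ for $1\le t\le N_{k+1}$.

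Put $\tilde Y_k:=\min(Y_k,N_{k+1})$. Since $\sum_kN_k^{-\kappa}<\infty$, almost surely $Y_k=\tilde Y_k$ for all large $k$. The conditional expectation of $\tilde Y_k^{\kappa/2}$ is at most $1+\int_1^\infty Cz^{-2}\,dz=1+C$. Therefore

$$(1+C)^{-k}\prod_{i=1}^k\tilde Y_i^{\kappa/2}$$

is a nonnegative supermartingale, and so it is almost surely bounded. It follows that almost surely, for $N_k\le n\le N_{k+1}$,

$$\ln\mathcal K_n\le\frac{2k}\kappa\ln(1+C)+O(1).$$

By (11), $N_{2i}\ge G^i(1)$, so $m^*(n)\ge\lfloor k/2\rfloor$ for these $n$. We can take $\Gamma:=(4/\kappa)\ln(1+C)$. ∎

### 4.3 Which devices are good enough?

Following Vovk and Shafer, we call a measurable $\{0,1\}$-valued function of $p_1x_1\ldots p_{n-1}x_{n-1}p_n$ a *selection rule*. It selects round $n$ when its value is 1. The forecasts are *properly calibrated* for the rule if it selects only finitely many rounds, or if the average of $x_n-p_n$ over the selected rounds tends to zero.

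**Theorem 4** *For any device, the following are equivalent.*

1. *The device has a fair gamble.*
2. *For every legal strategy there is a method that, for every path and every law, keeps Sceptic's capital almost surely bounded.*
3. *For every countable collection of selection rules there is a method that, for every path and every law, is almost surely properly calibrated for all of them.*

**Proof** To derive 2 from 1, we use the stopped-martingale extractor of Beigi et al. (2017). Given $w\in[0,1]$ and $\rho>0$, scale a fair gamble $\psi$ so that $|\psi|\le\rho$. Run the process $w+\sum_{i\le k}\psi(\omega_i)$ until it is outside $(0,1)$. Under every law this is a martingale with values in $[-\rho,1+\rho]$. Until it stops, the conditional variances of its steps are bounded below by a positive constant. Its expected duration is therefore bounded uniformly over laws, and for some fixed $k$ it stops within $k$ rolls with probability at least $1-\rho$. The event that it has stopped at or above 1 by then has probability within $2\rho$ of $w$.

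On round $n$, Forecaster uses this procedure, with fresh rolls, to approximate the distribution of Lemma 1 for $\delta=2^{-n-1}$. Only finitely many histories can precede round $n$. So a fixed number of rolls suffices to make Sceptic's conditional expected gain at most $2^{-n}$. Then $\mathcal K_n+2^{-n}$ is a nonnegative supermartingale, which proves 2.

For any countable collection of selection rules, there is a legal strategy whose capital is unbounded whenever proper calibration fails for one of them (Vovk and Shafer 2007, proof of Theorem 6). So 2 implies 3.

If 1 fails, then 2 fails by Theorem 1, and 3 fails by Theorem 5 in Appendix A. ∎

## 5 Discussion

### 5.1 Procedures that need not stop

Some sampling procedures, such as von Neumann's for removing a constant bias, stop only almost surely. Allowing them does not rescue Forecaster.

Suppose that, for every history of outcomes, his procedure stops almost surely under every law. The set of laws is weakly compact. The probability that more than $k$ rolls are needed by round $n$, on some history, is a continuous function of the law, and it decreases to zero with $k$. By Dini's theorem, there is a budget $m$ that is exceeded on round $n$ with upper probability at most $2^{-n}$.

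Form a method by saying $1/2$ whenever this budget is exceeded. By the Borel–Cantelli lemma, the method almost surely agrees with the procedure on all but finitely many rounds. On the path built for the method in Theorem 1, the same tickets win under both, with finitely many exceptions. So (7) still gives $\mathcal K_n\to\infty$ almost surely.

### 5.2 Does the infinite horizon matter?

With a perfect generator, one strategy for Forecaster gives both the finitary and the asymptotic guarantee. With a loose device the two come apart. For each finite horizon, Forecaster can bound Sceptic's capital with high probability by a constant that does not depend on the horizon. Yet no single method keeps the ticket strategy's capital bounded for ever.

Forecaster can, however, make $m^*$ grow as slowly as he likes by enlarging his budget. Given a legal strategy and any $h(n)\to\infty$, Theorem 3 therefore lets him guarantee $\mathcal K_n=O(h(n))$ almost surely, for every path and law. This recalls the proposal of Schnorr (1971) that only growth at a specified rate should count as a refutation. On fixed paths, every device is good enough for tests that specify a rate in advance. For tests that count any unbounded growth, a fair gamble is necessary.

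### 5.3 What remains open

Theorems 1 and 3 give the order of growth for every loose device and every budget, but their constants do not match. We have shown that the exponent $\kappa$ is best possible only for coins. We have also not determined the rate of growth when Reality may react to past forecasts. The lower bound holds there too, but our proof of the upper bound uses a fixed path.

## A Calibration with selection rules

The ticket strategy relies on very small stakes, and a selection rule cannot vary its stake. But Vovk and Shafer's rules, unlike those of Sandroni et al. (2003), may consult past forecasts. We use this feature to let Forecaster's own randomization decide which round is inspected.

Read the outcomes as consecutive blocks $1^\ell0yz$, where $y$ has length $\ell$ and $z$ has length $2^\ell$. Index the positions of $z$ by $\{0,1\}^\ell$. The block's *signature* is the word formed by the calls on the rounds of $y$. Its *inspected round* is the round of $z$ indexed by the signature. For $c\in\{0,1\}$, define two rules:

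- $F_c$ selects the rounds of the parts $y$ on which the call is $c$.
- $H_c$ selects the inspected rounds on which the call is $c$.

**Theorem 5** *For every loose device and every method, there are a path and a law under which, almost surely, the forecasts fail to be properly calibrated for at least one of $F_0,F_1,H_0,H_1$.*

**Proof** On every round,

$$(2c_n-1)(x_n-p_n)\ge\mathbf 1_{\{x_n=c_n\}}-\tfrac12.$$

Suppose $F_0$ and $F_1$ together select infinitely many rounds. Proper calibration for both then implies that the frequency of upsets among these rounds has upper limit at most $1/2$. The same holds for $H_0$ and $H_1$. We will violate one of these two conclusions. We first construct a random path together with a law depending on it, and then fix the path.

Take $\nu$ and $\theta$ from Lemma 2, and let $m$ be the method's budget. Start with the block $00$ and $n_0:=2$. Suppose the path is defined through round $n=n_{k-1}$, and list $A^{m(n)}$ as $s_1,\ldots,s_J$. Block $k$ has $\ell:=(4^J-1)n$ and ends on the nonrandom round $n_k:=n+2\ell+1+2^\ell$.

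*The part $y$.* Divide $y$ into $J$ segments, the $j$th of length $3\cdot4^{j-1}n$. Each segment makes up at least three quarters of the rounds selected by $F_0$ or $F_1$ up to its end. On each round of segment $j$, let the outcome be the value of the call that is more probable under $\nu(\cdot\mid s_j)$, taking 0 in case of a tie. Let $D_k$ be the event that some segment consists entirely of upsets.

Call $s_j$ *rigid* if some signature has $\nu(\cdot\mid s_j)$-probability greater than $1/2$. In that case the outcomes on segment $j$ agree with the corresponding letters of that signature. So $\nu(D_k\mid s_j)>1/2$, and Lemma 2 gives

$$\overline{\mathbb P}(D_k\mid s)\ge\tfrac12\qquad\text{for rigid }s.\tag{12}$$

*The part $z$.* Choose $z$ uniformly at random, independently of the earlier choices. Let $E_k$ be the event that the inspected round is an upset. Put $\sigma(\omega,z):=1$ on $E_k$ and $\sigma(\omega,z):=-1$ otherwise.

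Flipping the inspected letter of $z$ changes the sign of $\sigma(\omega,z)$, so $\mathbf E_z\sigma(\omega,z)=0$. If $\omega$ and $\omega'$ have different signatures, flipping the later of their two inspected letters changes exactly one of the two signs. In that case $\mathbf E_z[\sigma(\omega,z)\sigma(\omega',z)]=0$.

Suppose $s$ is not rigid, and put $g:=\nu(E_k\mid s)$, a function of $z$. Two independent draws from $\nu(\cdot\mid s)$ have the same signature with probability at most $1/2$. Hence

$$\mathbf E_zg=\tfrac12,\qquad\mathbf E_z(2g-1)^2\le\tfrac12,\qquad\mathbf E_z[g(1-g)]\ge\tfrac18.$$

The convexity of $g\mapsto g^{\theta-1}$ gives $g^\theta\ge g+(1-\theta)g(1-g)$. By Lemma 2,

$$\mathbf E_z\overline{\mathbb P}(E_k\mid s)\ge\frac12+\frac{1-\theta}8\qquad\text{for nonrigid }s.\tag{13}$$

*The law.* Choose the distribution of the first $m(n_0)$ rolls from any fixed law. Given the path, choose the conditional distributions after $s\in A^{m(n_{k-1})}$, up to roll $m(n_k)$, so as to maximize the probability of $D_k$ if $s$ is rigid, and of $E_k$ if it is not. Break ties by a fixed rule, so that these choices depend only on the first $k$ blocks.

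Consider the joint distribution of the path and the rolls. Let $\mathcal G_k$ be the $\sigma$-algebra generated by the first $n_k$ outcomes and the first $m(n_k)$ rolls. The part $z$ of block $k$ is independent of $\mathcal G_{k-1}$. The event $R_k$ that the first $m(n_{k-1})$ rolls form a rigid word belongs to $\mathcal G_{k-1}$, and $D_k,E_k\in\mathcal G_k$. By (12) and (13), given $\mathcal G_{k-1}$, the event $D_k$ has probability at least $1/2$ on $R_k$, and $E_k$ has probability at least $1/2+(1-\theta)/8$ off $R_k$.

Almost surely, therefore, one of two things happens.

- The events $R_k$ occur infinitely often. By Lévy's conditional Borel–Cantelli lemma, so do the $D_k$. The frequency of upsets among the rounds selected by $F_0$ or $F_1$ then has upper limit at least $3/4$.
- The events $R_k$ occur finitely often. By the strong law for bounded martingale differences, the frequency of upsets among the inspected rounds then has lower limit at least $1/2+(1-\theta)/8$.

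In both cases proper calibration fails. By Fubini's theorem, it fails almost surely for some fixed choice of all the parts $z$. That choice determines the required path and law. ∎
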